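# A Short Proof of the Approximation Guarantee for Co-Activity Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—One proposed way to weaken echo chambers is to seed two opposing campaigns so that their followers interact. Mao, Wu, and Du formalized this task as co-activity maximization (CoAM) under the independent cascade and linear threshold models. For seed budgets $k_r\le k_b$, they showed that their algorithm TCoAM has approximation ratio $\frac{1}{(1+4\lceil k_b/k_r\rceil)k_r}-\epsilon$ with probability at least $1-2B^{-\ell}$. Here $B$ is the total activity strength and $\epsilon,\ell>0$ are parameters. Their analysis passes through a surrogate optimization problem, the theory of $p$-systems, and martingales. We give a short proof that uses none of these. It compares the greedy solution directly with the product of the two optimal seed sets, and its only outside tool is the Chernoff bound. For the same algorithm, parameters, and success probability, it gives the better ratio $\frac{1}{k_r+k_b}-\epsilon$.**

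***Index Terms*—Approximation algorithm, co-activity, greedy algorithm, reverse influence sampling, social network.**

## I. Introduction

Users of social media often hear mainly from people who already agree with them. A platform can counter this through its choice of the users who first receive each side of a debate. In the CoAM problem of Mao, Wu, and Du [1], it chooses $k_r$ seeds for a red campaign and $k_b\ge k_r$ seeds for a blue one. The goal is to maximize the expected strength of the edges that have one end reached by red and the other by blue.

This objective is not submodular. The algorithm TCoAM of [1] therefore selects red–blue *pairs* of seeds greedily, using a random sample to score them. The main theorem [1, Theorem 6] states that its ratio is at least

$$\frac{1}{(1+4\lceil k_b/k_r\rceil)\,k_r}-\epsilon \tag{1}$$

with probability at least $1-2B^{-\ell}$.

The route to (1) in [1] has four stages. First, the optimum of CoAM is shown to be at most $k_r$ times the optimum of a submodular lower bound. Second, the feasible sets of pairs are shown to form a $4\lceil k_b/k_r\rceil$-system. Third, the greedy theorem for $p$-systems is applied. Fourth, the sampling error is controlled by martingale inequalities over all bases of the system.

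In this article we show that the intermediate optimum is not needed. Our contributions are as follows.

1) We replace the first three stages with one observation. Number the optimal seeds of each color in the order in which the greedy algorithm uses them. Then the $i$th red seed and the $j$th blue seed form a pair that is still available at step $\min(i,j)$.
2) We analyze both sampling phases with one binomial tail bound, applied to the true objective.
3) We obtain the ratio $1/(k_r+k_b)-\epsilon$ for TCoAM under the assumptions of [1]. This implies (1), and its leading term is larger by a factor of at least $5/2$.

Section II reviews earlier work and Section III defines the problem. Section IV treats greedy selection, Section V adds sampling and states the main theorem, and Section VI concludes. All proofs are in the Appendix, and none of them relies on a lemma of [1].

## II. Related Works

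The problem, the algorithm, and its parameters are those of Mao et al. [1]. They build on the work of Tu, Aslay, and Gionis [2] on co-exposure of nodes, which is the source of the reformulation by pairs, the submodular lower bound, and the $p$-system analysis. We know of no other proof of (1). Our account of the proof in [1] follows the lemmas stated in that article; we have not seen its supplementary appendix.

Comparing a greedy pair with all pairs of an optimal solution is an established idea. Ashley et al. [3] obtain an $O(k)$-approximation for 2-coverage from maximum coverage by pairs. Becker et al. [4], building on D'Angelo et al. [5], compare a greedy tuple of seeds with all tuples of an optimal solution. These works have a single budget, so any tuple may be chosen at any step. In TCoAM, earlier choices forbid later pairs. We handle this by charging each pair to a step at which it was still allowed, in the manner of the classical greedy analysis of Fisher, Nemhauser, and Wolsey [6] (see also [7]). What we add is a numbering that does this for the whole product of the optimal seed sets, although that product is in general infeasible as a set of pairs.

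On the sampling side, possible worlds go back to Kempe et al. [8], reverse sampling to Borgs et al. [9], and the halving search for a lower bound to Tang et al. [10]. Chen [11] pointed out the need to distinguish fixed from random sample sizes in this search, and showed that redrawing the final sample resolves the difficulty. Our sampling argument is a condensed form of the arguments in [10] and [11].

## III. Problem Definition

### A. Preliminaries

The input is a directed graph $G=(V,E)$ with $n$ nodes, strengths $a_e\ge0$ for $e\in E$, and budgets $1\le k_r\le k_b\le n$. The order of the budgets loses no generality, since the colors can be exchanged. Put $B=\sum_{e}a_e$. The normalization in [1] ensures $B\ge1$, which we assume throughout.

### B. Possible-World Semantics

A possible world $w=(w_r,w_b)$ consists of two independent random subgraphs of $G$, one for each campaign $c\in\{r,b\}$.

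1) In the multicolor independent cascade (MCIC) model, each edge $e$ belongs to $w_c$ independently with a given probability $p_e^c$.
2) In the multicolor linear threshold (MCLT) model, each node independently keeps at most one incoming edge in $w_c$, and keeps $e$ with a given probability $b_e^c$.

Given seed sets $S_r,S_b\subseteq V$, which may overlap, an edge is *co-active* in $w$ if one end is reachable from $S_r$ in $w_r$ and the other is reachable from $S_b$ in $w_b$. Every node is reachable from itself. We identify a choice of nonempty seed sets with the *rectangle* $S=S_r\times S_b$, and write $\sigma(S)$ for the expected total strength of the co-active edges.

*Problem 1 (CoAM [1]):* Maximize $\sigma(S_r\times S_b)$ subject to $|S_r|\le k_r$ and $|S_b|\le k_b$.

Let $\mathcal S$ be the family of rectangles with $|S_r|=k_r$ and $|S_b|=k_b$. Adding seeds never decreases $\sigma$, so the optimum of CoAM is

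$$M=\max_{S\in\mathcal S}\sigma(S).$$

Seeding the two ends of an edge with opposite colors shows that $M\ge\max_e a_e$.

## IV. Theoretical Analysis

We first recall which sets of pairs the algorithm may select, and then bound the value of its selection.

### A. Set-of-Pairs System

In a pair $(x,y)\in V\times V$, call $x$ the red node and $y$ the blue node. For $Y\subseteq V\times V$, let $Y_r$ and $Y_b$ be its sets of red and blue nodes. These are the seed sets that $Y$ defines. Write $k_b=qk_r+s$ with $0\le s<k_r$, and note that $q\ge1$.

*Definition 1 ([1]):* The family $\mathcal I$ consists of the sets $Y\subseteq V\times V$ such that:

1) $|Y_r|\le k_r$ and $|Y_b|=|Y|\le k_b$;
2) each node is the red node of at most $\lceil k_b/k_r\rceil$ pairs of $Y$;
3) at most $s$ nodes are the red node of $q+1$ pairs of $Y$.

Picture $k_r$ boxes, $s$ of capacity $q+1$ and the rest of capacity $q$, so that the total capacity is $k_b$. Then $Y\in\mathcal I$ means that the pairs of $Y$ have distinct blue nodes and fit into the boxes, with each red node's pairs in a box of their own. Two facts follow at once.

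*Lemma 1:* Let $Y\in\mathcal I$.

(a) If $|Y|<k_r$, $x\notin Y_r$, and $y\notin Y_b$, then $Y\cup\{(x,y)\}\in\mathcal I$.

(b) If no pair can be added to $Y$ within $\mathcal I$, then $|Y|=k_b$ and $Y_r\times Y_b\in\mathcal S$.

### B. Approximation

A *coverage function* is a function

$$h(X)=B\cdot\Pr[R\cap X\ne\emptyset],\qquad X\subseteq V\times V,$$

where $R$ is any random subset of $V\times V$. It is nondecreasing. The gain from adding a pair to $X$ is

$$h(x,y\mid X)=h(X\cup\{(x,y)\})-h(X)=B\cdot\Pr[(x,y)\in R,\ R\cap X=\emptyset],$$

and this can only decrease as $X$ grows.

**Algorithm 1: Greedy($h$).** Start from $Y=\emptyset$. While some pair can be added to $Y$ within $\mathcal I$, add such a pair of largest gain, breaking ties arbitrarily. Return $Y$.

The next statement is the core of our proof. It compares the output with a whole rectangle of $k_rk_b$ pairs.

*Theorem 1:* Let $h$ be a coverage function and let $Y$ be the output of Greedy($h$). Then for every $S\in\mathcal S$,

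$$h(S)\le(k_r+k_b)\,h(Y).$$

## V. Algorithms

We now connect coverage functions with $\sigma$, and then analyze TCoAM.

### A. Estimator

*Definition 2 (ER²P set [1]):* Draw a world $w$ and, independently, an edge $e=(u,v)$ with probability $a_e/B$. Let $T_c(u)$ be the set of nodes from which $u$ is reachable in $w_c$. The resulting random ER²P set is

$$R=\big(T_r(u)\times T_b(v)\big)\cup\big(T_r(v)\times T_b(u)\big).$$

Let $\bar h$ be the coverage function of this $R$. It is the expected value of the lower bound $g$ of [1]. On rectangles, however, it equals the objective.

*Lemma 2:* For every rectangle $S$, we have $\bar h(S)=\sigma(S)$.

Theorem 1 and Lemma 2 already give a stronger form of [1, Theorem 3], the guarantee for exact evaluation.

*Corollary 1:* The output $Y$ of Greedy($\bar h$) satisfies $\sigma(Y_r\times Y_b)\ge M/(k_r+k_b)$.

TCoAM replaces $\bar h$ by an estimate. For a sample $\mathcal R$ of ER²P sets, let $h_{\mathcal R}(X)$ be $B$ times the fraction of the members of $\mathcal R$ that meet $X$. This is the coverage function of a uniformly chosen member of $\mathcal R$.

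*Lemma 3:* Let $\mathcal R$ consist of a fixed number $\theta\ge1$ of independent ER²P sets. Let $S\in\mathcal S$, $\eta>0$, and $z\ge M$. Each of the two events $h_{\mathcal R}(S)\ge\sigma(S)+\eta z$ and $h_{\mathcal R}(S)\le\sigma(S)-\eta z$ has probability at most

$$\exp\left(-\frac{\eta^2\,\theta z}{(2+2\eta/3)B}\right).$$

### B. Two-Phase Approximation

Fix $\epsilon,\epsilon_2,\ell>0$, a number $N\ge|\mathcal S|=\binom n{k_r}\binom n{k_b}$, and an initial bound $0<\mathrm{LB}_0\le M$. Put

$$\lambda=\frac{4B}{\epsilon^2}\Big(2+\frac\epsilon3\Big)\ln\big(2B^\ell N\big),\qquad
\lambda^\alpha=\frac{B}{\epsilon_2^2}\Big(2+\frac{2\epsilon_2}3\Big)\ln\big(B^\ell N\log_2B\big).$$

The second quantity is used only when $B\ge2$.

These conditions include the choices in [1]. There $\mathrm{LB}_0$ is a lower bound such as $\max_e a_e$, and $N$ is the number of largest members of $\mathcal I$, evaluated as $\binom n{k_r}\binom n{k_b}k_b!$. This expression is at least $|\mathcal S|$. So is the count itself, because every rectangle in $\mathcal S$ arises as $Y_r\times Y_b$ from a set $Y$ that fills all the boxes.

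**Algorithm 2: TCoAM [1].**

1. Set $\mathcal R\leftarrow\emptyset$ and $\mathrm{LB}\leftarrow\mathrm{LB}_0$.
2. For $i=1,\dots,\lfloor\log_2B\rfloor$:
   - Put $z_i=B/2^i$. Add independent ER²P sets to $\mathcal R$ until $|\mathcal R|>\lambda^\alpha/z_i$.
   - Set $Y\leftarrow$ Greedy($h_{\mathcal R}$).
   - If $h_{\mathcal R}(Y)\ge(1+\epsilon_2)z_i$, set $\mathrm{LB}\leftarrow h_{\mathcal R}(Y)/(1+\epsilon_2)$ and leave the loop.
3. Replace $\mathcal R$ by a fresh sample of $\lfloor\lambda/\mathrm{LB}\rfloor+1$ independent ER²P sets.
4. Set $Y\leftarrow$ Greedy($h_{\mathcal R}$) and return the seed sets $Y_r$ and $Y_b$.

*Theorem 2:* Under the MCIC or MCLT model, with the parameters above, TCoAM returns seed sets of sizes $k_r$ and $k_b$. With probability at least $1-2B^{-\ell}$, they satisfy

$$\sigma(Y_r\times Y_b)\ge\Big(\frac1{k_r+k_b}-\epsilon\Big)M.$$

Since

$$(1+4\lceil k_b/k_r\rceil)k_r\ \ge\ k_r+4k_b\ \ge\ \tfrac52(k_r+k_b),$$

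Theorem 2 implies the guarantee (1) of [1, Theorem 6].

## VI. Conclusion

The guarantee for TCoAM follows from comparing the greedy pairs with the optimal rectangle, and this comparison also improves the ratio. The proof uses nothing about the distribution of the possible world, so it applies equally when the two campaigns are correlated.

For exact greedy selection, no analysis can improve Corollary 1 by more than a factor of two, as the example at the end of the Appendix shows. A substantially better ratio would need a different selection rule.

## Appendix: Proofs

### Proof of Lemma 1

Place the pairs of $Y$ in the boxes.

(a) Fewer than $k_r$ pairs leave some box empty, and $(x,y)$ can go there.

(b) Suppose some box is not full. Then $|Y_b|=|Y|<k_b\le n$, so there is a node $y\notin Y_b$. Let $x$ be the red node of that box. If the box is empty, then $|Y_r|<k_r\le n$, and we let $x$ be any node outside $Y_r$. In either case $(x,y)$ can be added, a contradiction. So all boxes are full, which gives $|Y_r|=k_r$ and $|Y_b|=|Y|=k_b$. ∎

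### Proof of Theorem 1

By Lemma 1(b), the algorithm makes $k_b\ge k_r$ steps. Let $\delta_t\ge0$ be the gain at step $t$, so that $\sum_t\delta_t=h(Y)$.

Let $S=S_r\times S_b$. List $S_r$ as $x_1,\dots,x_{k_r}$ in the order in which its nodes are first used as red nodes, with those never used placed last. Each step uses one red node, so $x_i$ is not used as a red node before step $i$. In the same way, list $S_b$ as $y_1,\dots,y_{k_b}$ so that $y_j$ is not used as a blue node before step $j$.

Fix $i$ and $j$, and put $t=\min(i,j)\le k_r$. By Lemma 1(a), the pair $(x_i,y_j)$ could have been added at step $t$. Its gain at that step was therefore at most $\delta_t$. Gains only decrease, so

$$h(x_i,y_j\mid Y)\le\delta_{\min(i,j)}.$$

If $R$ meets $S$, then either it meets $Y$, or it misses $Y$ and contains some $(x_i,y_j)$. The union bound gives

$$h(S)\le h(Y)+\sum_{i,j}h(x_i,y_j\mid Y)\le h(Y)+\sum_{i,j}\delta_{\min(i,j)}.$$

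The positions $(i,j)$ with $\min(i,j)=t$ lie in row $t$ or column $t$, so there are at most $k_r+k_b-1$ of them. The last sum is thus at most $(k_r+k_b-1)h(Y)$. ∎

### Proof of Lemma 2

The set $T_r(u)\times T_b(v)$ meets $S_r\times S_b$ exactly when $T_r(u)$ meets $S_r$ and $T_b(v)$ meets $S_b$. This says that red reaches $u$ and blue reaches $v$. The same holds with $u$ and $v$ exchanged. So $R$ meets $S$ exactly when $e$ is co-active in $w$, and

$$\bar h(S)=B\sum_{e}\frac{a_e}B\Pr[e\text{ is co-active}]=\sigma(S).\qquad∎$$

### Proof of Corollary 1

Let $S^*\in\mathcal S$ be optimal. Since $Y\subseteq Y_r\times Y_b$, Lemma 2 and Theorem 1 give

$$\sigma(Y_r\times Y_b)\ge\bar h(Y)\ge\frac{\bar h(S^*)}{k_r+k_b}=\frac M{k_r+k_b}.\qquad∎$$

### Proof of Lemma 3

We use the Chernoff bound [12, Theorem 2.1]: if $Z$ is binomial with mean $\mu$ and $d>0$, then each of $\Pr[Z\ge\mu+d]$ and $\Pr[Z\le\mu-d]$ is at most $\exp\big(-d^2/(2\mu+2d/3)\big)$.

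By Lemma 2, $Z=\theta h_{\mathcal R}(S)/B$ is binomial with mean $\theta\sigma(S)/B\le\theta z/B$. Take $d=\eta\theta z/B$. ∎

### Proof of Theorem 2

By Lemma 1(b), every output $Y$ of Greedy satisfies $Y\subseteq Y_r\times Y_b\in\mathcal S$. In particular, the returned seed sets have the stated sizes.

*The loop gives $\mathrm{LB}\le M$ with probability at least $1-B^{-\ell}$.* If $B<2$, the loop is empty and $\mathrm{LB}=\mathrm{LB}_0\le M$. Otherwise, draw the sequence of ER²P sets for the loop in advance. The sample $\mathcal R_i$ for round $i$ is then a prefix of fixed length $\lfloor\lambda^\alpha/z_i\rfloor+1$, defined whether or not that round is reached. Put $\zeta_i=\max(z_i,M)$.

If $\mathrm{LB}>M$, then LB was set in some round $i$, and $\mathrm{LB}\ge\zeta_i$. The rectangle $S=Y_r\times Y_b$ of that round satisfies

$$h_{\mathcal R_i}(S)\ge h_{\mathcal R_i}(Y)=(1+\epsilon_2)\mathrm{LB}\ge(1+\epsilon_2)\zeta_i\ge\sigma(S)+\epsilon_2\zeta_i.$$

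We have $|\mathcal R_i|\,\zeta_i\ge\lambda^\alpha$. So for each fixed $i$ and $S\in\mathcal S$, Lemma 3 with $\eta=\epsilon_2$ and $z=\zeta_i$ shows that $h_{\mathcal R_i}(S)\ge\sigma(S)+\epsilon_2\zeta_i$ has probability at most $B^{-\ell}/(N\log_2B)$. There are at most $N\log_2B$ choices of $(i,S)$, and the claim follows.

*The final sample gives the ratio.* Condition on any outcome of the loop with $\mathrm{LB}\le M$. The final sample $\mathcal R$ is fresh, and its size $\theta$ is now fixed, with $\theta M\ge\lambda$. By Lemma 3 with $\eta=\epsilon/2$ and $z=M$, each tail for each $S\in\mathcal S$ has probability at most $B^{-\ell}/(2N)$. So with conditional probability at least $1-B^{-\ell}$,

$$|h_{\mathcal R}(S)-\sigma(S)|\le\frac{\epsilon M}2\qquad\text{for all }S\in\mathcal S.$$

On this event, Theorem 1 applied to $h_{\mathcal R}$ and an optimal $S^*\in\mathcal S$ gives

$$\sigma(Y_r\times Y_b)\ge h_{\mathcal R}(Y)-\frac{\epsilon M}2\ge\frac{h_{\mathcal R}(S^*)}{k_r+k_b}-\frac{\epsilon M}2\ge\frac{M-\epsilon M/2}{k_r+k_b}-\frac{\epsilon M}2\ge\Big(\frac1{k_r+k_b}-\epsilon\Big)M.$$

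The total failure probability is at most $2B^{-\ell}$. ∎

### Example for Section VI

Set all propagation parameters to zero and fix $\gamma>0$. Let $G$ consist of $k_r$ isolated edges of strength $1+\gamma$, together with all the edges from a separate set of $k_r$ nodes to another separate set of $k_b$ nodes, each of strength $1$. Then $M\ge k_rk_b$.

Greedy($\bar h$) spends its first $k_r$ steps on the isolated edges. This fixes all the red seeds, so its co-activity is $(1+\gamma)k_r$. Its ratio is therefore at most $(1+\gamma)/k_b\le2(1+\gamma)/(k_r+k_b)$, and $\gamma$ can be arbitrarily small.
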